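# Distribution-Free Learning for Collective Wisdom Maximization: The Exact Order-Preserving Optimum and Its Sharp Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd of $n$ agents guesses an unknown number, with independent errors of arbitrary distributions. For every $n$ and every tolerance, we determine exactly the optimal worst-case probability of missing the truth among all order-preserving mechanisms, that is, those in which raising a guess never lowers the outcome. The Abelson model comes arbitrarily close to this value on every strongly connected network. It suffices that each agent, knowing her own centrality, corrects her guess by a constant and lets her susceptibility depend on how far she has moved. We then show that each agent can learn her rule alone, from a record of her own past errors. With $2M$ past issues, the crowd is within $C\sqrt{n/M}$ of the optimum for all error distributions. This rate is sharp up to an absolute constant, even for a central planner who sees every record. If order preservation is removed from the benchmark, no distribution-free learning guarantee is possible.

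## I. Introduction

A group can estimate a quantity far better than its members can, as Galton observed when he took the median of a crowd's guesses [1]. Whether discussion preserves this advantage depends on how influence is distributed, both in theory [2] and in experiments [3]. For linear averaging with unbiased, uncorrelated errors, the variance of the outcome is smallest when social power is proportional to precision [4], and agents can reach this allocation by adjusting their self-confidence [5]. Baković, Como, Fagnani, Proskurnikov and Tegling [6] study the question for the Abelson model [7]. They identify the best constant susceptibilities and give a distributed dynamics that finds them from known variances and centralities. Tian et al. [8] solve a related problem for the collective bias in the Friedkin–Johnsen model.

These results compare weighted averages with one another. They leave open whether a crowd could do better through another kind of interaction, such as opinion-dependent susceptibilities [9] or median updates [10]. They also do not say how much experience the agents need when their error distributions are unknown. We answer both questions for independent errors, measuring wisdom by the probability that the outcome falls within a given tolerance of the truth. The benchmark is the class of all order-preserving mechanisms, which includes the models just mentioned.

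Several ingredients come from earlier work. Our opinion dynamics is a directed version of the zero-gradient-sum algorithm of Lu and Tang [11]. Least favorable pairs for product measures, and the conversion of a minimax test into a finite-sample minimax estimator, are due to Huber [12], [13], who used them in robust statistics. Our least favorable pair comes from isotonic regression [14]. Feng, Kao, Xu and Samworth [15] use a related monotone projection to find and learn the convex M-estimator of least asymptotic variance, for identically distributed errors with a regular density. Compton and Valiant [16] study when two-point testing bounds are approximately attainable in location estimation. For order-preserving mechanisms, we show that such a bound is always exact. Finally, Guo, Huang, Tang and Zhang [17] combine stochastic domination with information distances to learn strongly monotone problems over product distributions at rate $\sqrt{n/M}$, up to logarithmic factors. We use that idea together with a cancellation specific to additive errors, which avoids the logarithms.

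### A. Contributions and paper outline

Theorem 2 gives the exact limit of order-preserving collective wisdom for every finite crowd with independent errors. No density or moment is required. It also shows that susceptibilities and constant corrections of the guesses suffice to approach the limit, so redesigning the network cannot improve on it. Theorem 3 gives a learning rule that uses no communication and has the optimal worst-case rate. Proposition 4 shows that the optimum over unrestricted mechanisms cannot be learned in this sense.

Section II states the model and the results. Section III proves the two theorems, Section IV gives examples, and Section V concludes. The propositions are proved in the Appendix.

## II. Problem setup

### A. Notation

All functions are Borel, and monotonicity on $\mathbb R^n$ refers to the entrywise order. For a measure $A$, we write $A(g)=\int g\,dA$, and $g\cdot A$ is the measure with density $g$ relative to $A$. Bold capitals denote products: $\mathbf A=A_1\otimes\dots\otimes A_n$. Half-lines may be open or closed, upper or lower, and include $\emptyset$ and $\mathbb R$.

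The squared Hellinger distance is $H^2(A,B)=\int(\sqrt{dA}-\sqrt{dB})^2$. It is subadditive over products, and $H$ bounds the total variation distance. The symbols $\wedge,\vee$ denote minimum and maximum. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $0<\lambda<1$, put
$$\ell_\lambda(v)=\log\frac{1+\lambda v}{1-\lambda v},\qquad v\in[-1,1].$$

### B. The Model

There are $n\ge2$ agents on a directed graph $\mathcal G$, where $W_{ij}\ge0$ is the influence of $j$ on $i$. Agent $i$ holds a guess $s_i=\theta+\xi_i$ of an unknown $\theta\in\mathbb R$. The following assumption is in force throughout.

**Assumption 1.** The graph $\mathcal G$ is strongly connected. The errors $\xi_i$ are independent, with arbitrary laws $F_i$ that do not depend on $\theta$.

Let $\mu>0$ be the centrality vector, that is, the normalized left null vector of the Laplacian. As in [6], agent $i$ knows $\mu_i$.

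A *mechanism* $T$ is a real function of the guesses $s$. It may also use auxiliary randomness that is independent of $\xi$ and whose law does not depend on $\theta$. It is *order-preserving* if it is nondecreasing in $s$. Fix a tolerance $a>0$. The *risk* of $T$ is
$$\mathcal R(T)=\sup_{\theta}\ \mathbb P\big(T-\theta\notin(-a,a]\big).$$

Averaging with nonnegative weights is order-preserving whenever the weights do not depend on the guesses, even if they are random or time-varying. This covers the system proposed in [6] in which susceptibilities are learned during the discussion. Bounded-confidence models are generally not order-preserving.

Let $\Psi$ be the set of $C^2$ functions $\psi:\mathbb R\to\mathbb R$ that have a zero and satisfy $\psi'>0$. Agent $i$ chooses a *response* $\psi_i\in\Psi$, with zero $b_i$, and follows
$$\dot x_i=z_i\sum_jW_{ij}(x_j-x_i),\qquad z_i=\frac{\mu_i}{\psi_i'(s_i-x_i)},\qquad x_i(0)=s_i-b_i.\tag{1}$$
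Thus $z_i$ is a positive function of her displacement $x_i(t)-x_i(0)$. Linear responses give the constant susceptibilities of [6].

**Proposition 1.** *For every $\psi\in\Psi^n$ and every $s$, the solution of (1) exists for all $t\ge0$ and converges to a consensus. Its value $T_\psi(s)$ is the unique root of*
$$\sum_i\psi_i(s_i-T)=0.\tag{2}$$
*In particular, $T_\psi$ is order-preserving.*

Given probability measures $A,B$ on $\mathbb R$, put $\nu=(A+B)/2$ and write $A=(1-r)\cdot\nu$ and $B=(1+r)\cdot\nu$, where $|r|\le1$. The *isotonic fit* of $(A,B)$ is a nondecreasing $\rho:\mathbb R\to[-1,1]$ that minimizes $\nu((r-\rho)^2)$. It exists by Helly's selection theorem and is unique $\nu$-almost everywhere by strict convexity.

Let $P_i$ and $Q_i$ be the laws of $\xi_i-a$ and $\xi_i+a$, and let $\nu_i,r_i,\rho_i$ belong to the pair $(P_i,Q_i)$. Define
$$R^*=\int\Big[\prod_i\big(1-\rho_i(y_i)\big)\wedge\prod_i\big(1+\rho_i(y_i)\big)\Big]\prod_i\nu_i(dy_i).\tag{3}$$

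**Theorem 2.** *Under Assumption 1, every order-preserving mechanism satisfies $\mathcal R(T)\ge R^*$, and*
$$\inf_{\psi\in\Psi^n}\mathcal R(T_\psi)=R^*.$$

The near-optimal response of agent $i$ is a smoothed version of $\log\frac{1+\rho_i}{1-\rho_i}$. This function involves neither the network nor the other agents' laws.

Now suppose that the laws are unknown. Each agent has a *record* $\xi_i^1,\dots,\xi_i^{2M}$ of her errors on past issues whose answers were revealed. These have law $F_i$, and all past and present errors are independent. A *learning procedure* computes an outcome from the records, the present guesses and independent randomness. Its risk includes the randomness of the records.

Put $\eta=1/(8M)$. We propose that each agent perform three steps.

1. Let $\hat P_i,\hat Q_i$ be the empirical laws of $\xi_i^k-a$ and $\xi_i^k+a$, for $k\le M$. Compute their isotonic fit on these finitely many points. Interpolate it, by any fixed measurable scheme, to a nondecreasing $C^2$ function $\hat\rho_i$ with limits $\pm1$ at $\pm\infty$.
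2. From the second half of the record, compute
$$\hat m_i=\frac1{2M}\sum_{k=M+1}^{2M}\big[\hat\rho_i(\xi_i^k-a)+\hat\rho_i(\xi_i^k+a)\big].$$
3. Draw $\zeta_i$ uniformly from $[0,\eta]$ and use the response
$$\hat\psi_i(y)=\ell_{1-\eta}(\hat\rho_i(y))-2\hat m_i+\zeta_i+\eta^2\tanh y.\tag{4}$$

The first term of (4) has limits of magnitude at least $\log15>2+\eta+\eta^2$, so $\hat\psi_i\in\Psi$. The agent does not need to know $n$.

**Theorem 3.** *Under Assumption 1, the following hold with absolute constants $c,C>0$, for all $n\ge2$, $M\ge1$ and $a>0$.*

*(i) For all laws $F_1,\dots,F_n$, the consensus of (1) with responses (4) satisfies*
$$\mathcal R(T_{\hat\psi})\le R^*+C\sqrt{n/M}.$$

*(ii) For every learning procedure $T$, even one that sees all records and is not order-preserving, there are laws for which*
$$\mathcal R(T)\ge R^*+c\big(1\wedge\sqrt{n/M}\big).$$

Hence, for small $\delta$, order $n/\delta^2$ past issues are necessary and sufficient to come within $\delta$ of $R^*$ for all laws. The next result explains the choice of benchmark.

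**Proposition 4.** *For all $n\ge2$, $M\ge1$, $\delta>0$ and every learning procedure, there are finitely supported laws under which that procedure has risk at least $1-\delta$, while some mechanism has risk zero.*

## III. Analysis

We first reduce estimation to a test between $\mathbf P$ and $\mathbf Q$. The best nondecreasing test turns out to be additive over agents, and (2) implements additive tests.

### The problem in terms of tests

A *test* is a function $\phi:\mathbb R^n\to[0,1]$. Its error is
$$R(\phi)=\mathbf P(\phi)+\mathbf Q(1-\phi).$$
By (2), $T_\psi>t$ if and only if $\sum_i\psi_i(s_i-t)>0$. Taking $t=\theta\pm a$ shows that, for every $\theta$,
$$\mathbb P\big(T_\psi-\theta\notin(-a,a]\big)=R(\phi_\psi),\qquad \phi_\psi(y)=1\Big\{\sum_i\psi_i(y_i)>0\Big\}.\tag{5}$$

**Lemma 5.** *For a mechanism $T$, put $t_k=(2k+1)a$ and $\phi_k(y)=\mathbb P(T(y+t_k\mathbf 1)>t_k)$. For every $N\ge1$,*
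$$\mathcal R(T)\ge\frac1{N+1}\sum_{k=0}^{N-1}R(\phi_k).$$

*Proof.* At $\theta=2ka$, the probability of $T>\theta+a$ is $\mathbf P(\phi_k)$, and that of $T\le\theta-a$ is $\mathbf Q(1-\phi_{k-1})$. Sum over $k=0,\dots,N$ and discard two nonnegative terms. ∎

**Lemma 6.** *Let $\rho$ be the isotonic fit of $(A,B)$, and put $A'=(1-\rho)\cdot\nu$ and $B'=(1+\rho)\cdot\nu$. These are probability measures, and*
$$A'(g)\le A(g),\qquad B'(g)\ge B(g)$$
*for bounded nondecreasing $g$. Both are equalities for every bounded function of $\rho$. The same statements hold for products of $n$ pairs, with equality for bounded functions of $(\rho_1(y_1),\dots,\rho_n(y_n))$.*

*Proof.* By clipping, $\rho$ minimizes $\nu((r-\rho)^2)$ among all bounded nondecreasing functions. The perturbation $\rho+tg$, with $t\downarrow0$, gives $\nu((r-\rho)g)\le0$. This is equivalent to both inequalities.

If $h$ is Lipschitz, then $\rho\pm th(\rho)$ is nondecreasing for small $t$. Hence $\nu((r-\rho)h(\rho))=0$, so the image of $(r-\rho)\cdot\nu$ under $\rho$ is zero. This gives the equalities, and also $\nu(\rho)=\nu(r)=0$.

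For products, replace one factor at a time. Integrating out the other coordinates preserves both monotonicity and the property of being a function of $\rho_i$. ∎

We also use a form of the Neyman–Pearson lemma. For equivalent measures, the test $\phi_t=1\{\log(d\mathbf B/d\mathbf A)>t\}$ minimizes $e^t\mathbf A(\phi)+\mathbf B(1-\phi)$. Therefore, for every test $\phi$,
$$\mathbf A(\phi_t)+\mathbf B(1-\phi_t)\le e^{|t|}\big[\mathbf A(\phi)+\mathbf B(1-\phi)\big].\tag{6}$$

### The proof of Theorem 2

By Lemma 6, every nondecreasing test satisfies
$$R(\phi)\ge\mathbf P'(\phi)+\mathbf Q'(1-\phi)\ge R^*.$$
Both inequalities are equalities for the nondecreasing test
$$\phi^*=1\Big\{\prod_i(1+\rho_i)>\prod_i(1-\rho_i)\Big\}.$$
If $T$ is order-preserving, the tests in Lemma 5 are nondecreasing. Letting $N\to\infty$ gives $\mathcal R(T)\ge R^*$.

For the second claim, fix $\lambda\in(0,1)$ and $t>0$, and put $g_i=\ell_\lambda(\rho_i)-t$. The test $\phi=1\{\sum_ig_i>0\}$ is a function of the $\rho_i$, so its error can be computed under $(\mathbf P',\mathbf Q')$. It is also the likelihood ratio test, with threshold $nt$, for the products of $(1\mp\lambda\rho_i)\cdot\nu_i$. These factors are within $(1-\lambda)/2$ of $P_i',Q_i'$ in total variation. By (6),
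$$R(\phi)\le e^{nt}\big(R^*+n(1-\lambda)\big)+n(1-\lambda).$$

For all but countably many $t$, the set $\{\sum_ig_i=0\}$ is null under $\mathbf P+\mathbf Q$. Choose such a $t$. Each $g_i$ is bounded and nondecreasing, so it is a pointwise limit of functions $\psi_i^k\in\Psi$. To construct them, mollify the continuous part, replace the first $k$ one-sided jumps by steep sigmoids on the appropriate side, and add $y/k$. Dominated convergence and (5) give $\mathcal R(T_{\psi^k})\to R(\phi)$. Finally, let $\lambda\uparrow1$ and $t\downarrow0$. ∎

**Remark 1.** If every $r_i$ is nondecreasing, as for log-concave densities, then $\mathbf P'=\mathbf P$ and $\mathbf Q'=\mathbf Q$. The lower bound then holds for all mechanisms. If the laws have positive densities $f_i$ and the functions $\psi_i(y)=\log f_i(y-a)-\log f_i(y+a)$ belong to $\Psi$, these responses attain $R^*$ exactly.

### From single agents to the crowd

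The next lemma converts bounds on the tails of individual laws into a bound for all nondecreasing tests. The bound improves when the test's error is small.

**Lemma 7.** *Let $A_i,B_i$ be probability measures on $\mathbb R$, let $\delta_0>0$ and $\kappa_i\ge0$, and put $d_i(U)=(A_i+B_i)(U)\wedge(A_i+B_i)(U^c)$. Suppose that*
$$B_i(U)-A_i(U)\le\kappa_i\,(d_i(U)\vee\delta_0)^{2/5}$$
*for every upper half-line $U$. Then every nondecreasing test satisfies*
$$\mathbf B(\phi)-\mathbf A(\phi)\le CSq^{2/5},$$
*where $S=n^{1/10}(\sum_i\kappa_i^2)^{1/2}$ and $q=\big(\mathbf B(\phi)\wedge\mathbf A(1-\phi)\big)+n\delta_0$.*

*Proof.* The left side is at most $q$, so we may assume $q>S^{5/3}$. Put
$$\delta=q/n,\qquad\delta_i=\delta\vee(2\kappa_i)^{5/3},\qquad\tau_i=\kappa_i\delta_i^{2/5}\le\delta_i/2.$$
Hölder's inequality gives $\sum_i\tau_i\le Sq^{2/5}+CS^{5/3}\le CSq^{2/5}$.

Form $G_i$ by moving the top mass $\tau_i\wedge1$ of $B_i$ to $-\infty$, so that $G_i(U)=(B_i(U)-\tau_i)_+$. Set $\phi=0$ when any coordinate is $-\infty$. Lemma 6 applies unchanged on $[-\infty,\infty)$, and
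$$0\le\mathbf B(\phi)-\mathbf G(\phi)\le\sum_i\tau_i.$$

If $d_i(U)\le\delta_i$, then $G_i(U)\le A_i(U)$. Otherwise, $U$ and its complement each have mass at least $d_i(U)/4$ under $(A_i+G_i)/2$.

Let $g$ be the isotonic fit of $(A_i,G_i)$, and let $N_i$ be its $L^2$ norm under $(A_i+G_i)/2$. By Chebyshev's inequality, $(G_i-A_i)\{g>v\}$ can be positive only if
$$\delta<d_i(\{g>v\})\le4N_i^2/v^2.$$
Lemma 6 now gives
$$2N_i^2=(G_i-A_i)(g)=\int_{-1}^1(G_i-A_i)\{g>v\}\,dv\le2\kappa_i\int_0^{2N_i/\sqrt\delta}\Big(\frac{2N_i}{v}\Big)^{4/5}dv.$$
Hence $N_i\le10\kappa_i\delta^{-1/10}$.

Since $\sqrt{1-g^2}\ge1-g^2$, we have $H^2(A_i',G_i')\le2N_i^2$. Therefore $H:=H(\mathbf A',\mathbf G')\le CSq^{-1/10}$. Lemma 6 and the triangle inequality in $L^2$ yield
$$\sqrt{\mathbf G(\phi)}-\sqrt{\mathbf A(\phi)}\le H,\qquad\sqrt{\mathbf A(1-\phi)}-\sqrt{\mathbf G(1-\phi)}\le H.$$
Thus $\mathbf G(\phi)-\mathbf A(\phi)\le2H\sqrt q\le CSq^{2/5}$. ∎

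### Estimates for a single agent

Assume $M\ge n$ and drop the agent's index. Hats refer to the first half of the record, except in $\hat m$. Put
$$D=\tfrac12(Q-P),\qquad\Xi=\hat\nu-\nu,\qquad I=\nu(\rho^2),\qquad u=I+\tfrac1n,\qquad\beta=\sqrt{u/M}\le u,$$
and
$$\hat I=\hat\nu(\hat\rho^2),\qquad J=\nu(\hat\rho^2),\qquad m=\nu(\hat\rho).$$
For an upper half-line, $0\le D(U)\le\nu(\rho1_U)$ by Lemma 6. Since $\nu(\rho)=0$, every half-line therefore satisfies
$$|D(U)|\le\sqrt{u\,\nu(U)}.\tag{7}$$

The measures $\hat P$ and $\hat Q$ are shifts of the same sample, so their fluctuations largely cancel in $\hat D$. This is why (10) below has a smaller exponent than (9).

**Lemma 8.** *There is a random $K\ge1$ with $\mathbb EK^4\le C$ such that, for all half-lines $U$,*
$$|(\hat P-P)(U)|\le K\beta\Big(\frac{P(U)\vee M^{-1}}u\Big)^{2/5}\quad\text{if }P(U)\le8u,\text{ and likewise for }Q,\tag{8}$$
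$$|\Xi(U)|\le K\beta\,(1+\nu(U)/u)^{3/5},\tag{9}$$
$$|(\hat D-D)(U)|\le K\beta\,(1+\nu(U)/u)^{2/5}.\tag{10}$$
*Moreover,*
$$J+\hat I\le CK^{5/2}u,\qquad|\hat I-D(\hat\rho)|\le CK^2\beta,\tag{11}$$
*and every interval $V\subseteq U$ satisfies*
$$|\Xi(\hat\rho1_V)|\le CK^{3/2}\beta\,(1+\nu(U)/u)^{2/5}.\tag{12}$$

*Proof.* Represent the sample as quantiles of uniform variables. An interval of $F$-mass $p$ then corresponds to an interval of length $p$ in $[0,1]$. For the uniform sample and a fixed interval $V_0$ of length at most $p$, where $p\ge1/M$,
$$\mathbb E\sup_{V\subseteq V_0}\big|\text{empirical mass of }V-\text{length of }V\big|^4\le Cp^2/M^2,\tag{13}$$
with the supremum over intervals. To prove this, condition on the number $N$ of points in $V_0$. The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\|\hat F_N-F\|_\infty>t)\le2e^{-2Nt^2}$ [18], bounds the conditional fourth moment of the count fluctuations by $CN^2$. Both $\mathbb EN^2$ and $\mathbb E(N-\mathbb EN)^4$ are at most $C(Mp)^2$, which gives (13).

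We bound the fourth moment of the best constant in each of (8)–(10) by summing over dyadic ranges of mass.

For (8), use $p=2^k/M\le16u$ with $k\ge0$. By (13), range $p$ contributes at most $C(p/u)^{2-8/5}$. For (9), use $p=2^ku$ with $k\ge0$, which contributes at most $C2^{(2-12/5)k}$. Both sums are bounded.

For (10), take $\nu(U)\le p=2^ku$. Up to sign, $2(\hat D-D)(U)$ is the sampling error of the interval between the half-lines $U-a$ and $U+a$. By (7), this interval has $F$-mass at most $p'=2\sqrt{up}$. It lies in a tail of $F$-mass at most $2p$. In the uniform scale, it is therefore contained in one of at most $Cp/p'$ fixed intervals of length $2p'$. By (13), the fourth moment of the supremum is at most $Cpp'/M^2\le C\beta^42^{3k/2}$. The contribution is $C2^{(3/2-8/5)k}$, which is summable.

Next put $w=1+J/u$. For $0<v<1$, the half-lines $U_v^\pm=\{\pm\hat\rho>v\}$ satisfy $1+\nu(U_v^\pm)/u\le w/v^2$. Integrating (10) and (9) over these level sets gives
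$$|(\hat D-D)(\hat\rho)|\le10K\beta w^{2/5},\qquad|J-\hat I|\le5K\beta w^{3/5}.$$
Lemma 6 gives $\hat D(\hat\rho)=\hat I$ and $D(\hat\rho)\le\nu(\rho\hat\rho)\le u\sqrt w$. It follows that
$$w\le1+\sqrt w+15Kw^{3/5}\le17Kw^{3/5}.$$
Thus $w^{2/5}\le17K$, which proves (11).

Finally, an interval contained in a half-line is a difference of two half-lines contained in it. By (9),
$$|\Xi(V\cap U_v^\pm)|\le2K\beta\Big[\Big(1+\frac{\nu(U)}u\Big)\wedge\frac w{v^2}\Big]^{3/5}\le2K\beta\Big(1+\frac{\nu(U)}u\Big)^{2/5}\Big(\frac w{v^2}\Big)^{1/5}.$$
Integration over $v$ proves (12). ∎

The fluctuations in (9) are too large to give the desired rate through Lemma 7. They are common to $\hat P$ and $\hat Q$, however, and a likelihood ratio is unaffected by a common change of base measure. We remove them by such a change, which is used only in the analysis.

Define the central interval
$$\Omega=\{y:\ \nu(-\infty,y]>4u\ \text{ and }\ \nu[y,\infty)>4u\}.$$
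Its complement is the union of two half-lines of $\nu$-mass at most $4u$. Let $\tilde\nu$ equal $\nu$ on $\Omega$ and $\hat\nu$ elsewhere. Let $Z^\mp$ be the total masses of $(1\mp\hat\rho)\cdot\tilde\nu$, and let $\tilde P,\tilde Q$ be the respective normalized measures. Write
$$e_A(U)=\big((A(U)\wedge A(U^c))\vee M^{-1}\big)^{2/5}.$$

**Lemma 9.** *There is a random $\kappa\ge0$ with $\mathbb E\kappa^2\le Cu^{1/5}/M$ for which the following holds whenever $\kappa\le1/2$. The masses $Z^\pm$ lie in $[1/2,3/2]$, and every upper half-line satisfies*
$$\tilde P(U)-P(U)\le4\kappa e_P(U),\qquad Q(U)-\tilde Q(U)\le4\kappa e_Q(U).\tag{14}$$
*If $U$ is the preimage of an upper half-line under $\hat\rho$, both bounds hold for the absolute values. Also,*
$$|\log(Z^+/Z^-)-2m|\le C(K^{3/2}\beta+\kappa^2).\tag{15}$$

*Proof.* Direct expansion gives
$$(1-\hat\rho)\cdot\tilde\nu=P+(\hat P'-\hat P)+\Delta^-,\qquad(1+\hat\rho)\cdot\tilde\nu=Q+(\hat Q'-\hat Q)+\Delta^+,$$
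where
$$\Delta^\pm=1_{\Omega^c}\cdot\Xi\ \pm(\hat D-D)\ \mp(\hat\rho1_\Omega)\cdot\Xi.$$
Set $\kappa=CK^{3/2}\beta u^{-2/5}$, which has the required second moment. We claim that every half-line satisfies
$$|\Delta^-(U)|\le\kappa\,(P(U)\vee M^{-1})^{2/5},\tag{16}$$
and likewise for $\Delta^+$ and $Q$.

If $U$ misses $\Omega$, then $\Delta^-(U)=(\hat P-P)(U)$ and $P(U)\le8u$. The latter also holds when $\Omega$ is empty, since then $8u\ge1$. So (8) applies. If $U$ meets $\Omega$, then $\nu(U)>4u$, and (7) gives $P(U),Q(U)\ge\nu(U)/2$. The three terms of $\Delta^\pm(U)$ are then bounded by (9), (10) and (12), respectively. This proves the claim.

In particular, $|Z^\pm-1|=|\Delta^\pm(\mathbb R)|\le\kappa$. Furthermore,
$$Z^-(\tilde P-P)(U)=(\hat P'-\hat P)(U)+\Delta^-(U)P(U^c)-\Delta^-(U^c)P(U).$$
By (16), the last two terms together have magnitude at most $2\kappa e_P(U)$. By Lemma 6, the first term is nonpositive on upper half-lines and vanishes on preimages under $\hat\rho$. The argument for $Q$ is symmetric, and (14) follows.

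Since $\hat\nu(\hat\rho)=0$, we have $Z^+-Z^-=2m+2\Xi(\hat\rho1_{\Omega^c})$. Now (12) and a Taylor expansion of the logarithm give (15). ∎

### The proof of Theorem 3(i)

Put $\varepsilon=\sqrt{n/M}$ and $\lambda=1-\eta$. Since risks are at most one, we may assume that $\varepsilon$ is below a small absolute constant. Consider the test
$$\hat\phi(y)=1\Big\{\sum_i\big[\ell_\lambda(\hat\rho_i(y_i))-2\hat m_i+\zeta_i\big]>0\Big\}.$$
It differs from $\phi_{\hat\psi}$ only when the sum has magnitude at most $n\eta^2$. Conditionally on everything except $\zeta_1$, this has probability at most $2n\eta$. By (5), it suffices to prove
$$\mathbb ER(\hat\phi)\le R^*+C\varepsilon.$$

Let $\Lambda=\sum_iu_i=1+\sum_iI_i$. Bounding the minimum in (3) by the geometric mean gives
$$R^*\le\prod_i\nu_i\Big(\sqrt{1-\rho_i^2}\Big)\le e^{-(\Lambda-1)/2}.\tag{17}$$
Also, $\sum_i\beta_i\le\varepsilon\sqrt\Lambda$ by Cauchy–Schwarz.

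**Case 1: $\Lambda\le1/\varepsilon$.** Let $S=n^{1/10}(\sum_i\kappa_i^2)^{1/2}$, with $\kappa_i$ from Lemma 9. Concavity gives
$$\mathbb ES^2\le C\varepsilon^2\Lambda^{1/5}.$$
Work first on the event $S\le1/2$, and write $\tilde R(\phi)=\tilde{\mathbf P}(\phi)+\tilde{\mathbf Q}(1-\phi)$.

Apply Lemma 7 with $\delta_0=1/M$ to $(P_i,\tilde P_i)$ and to $(\tilde Q_i,Q_i)$. By (14),
$$\tilde R(\phi^*)\le R^*+CS\big(\tilde R(\phi^*)+\varepsilon^2\big)^{2/5}.\tag{18}$$
The test $\hat\phi$ is a nondecreasing function of the values $\hat\rho_i(y_i)$. Apply Lemma 7 to the images of $(\tilde P_i,P_i)$ and $(Q_i,\tilde Q_i)$ under $\hat\rho_i$, using the two-sided form of (14). This gives
$$R(\hat\phi)\le\tilde R(\hat\phi)+CS\big(R(\hat\phi)+\varepsilon^2\big)^{2/5}.\tag{19}$$

To connect these bounds, replace $\hat\rho_i$ by $\lambda\hat\rho_i$ in the definitions of $\tilde P_i,\tilde Q_i$. The measures change by at most $C\eta$ in total variation, and so do the numbers $\log Z_i^\pm$. For the resulting products, $\hat\phi$ is a likelihood ratio test. By (15) and $\sum_i\kappa_i^2\le S$, its threshold has magnitude at most
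$$t_0:=2\Big|\sum_i(\hat m_i-m_i)\Big|+C\Big(\sum_iK_i^{3/2}\beta_i+S+\varepsilon^2\Big).$$
Thus (6) yields
$$\tilde R(\hat\phi)\le e^{t_0}\big(\tilde R(\phi^*)+C\varepsilon^2\big)+C\varepsilon^2.\tag{20}$$
Given the first halves of the records, the variables $\hat m_i-m_i$ are independent and centered, with variances at most $1/M$. Together with Minkowski's inequality, this gives $\mathbb Et_0^2\le C\varepsilon^2\Lambda$.

Put $Y=\varepsilon^2+\big(R(\hat\phi)\vee\tilde R(\phi^*)\big)$. If $t_0\le1$, then (18)–(20) imply
$$Y\le R^*+C_1\big(SY^{2/5}+t_0Y+\varepsilon^2\big)\tag{21}$$
for an absolute $C_1\ge1$. Consider the event $\{S\le1/2,\ t_0\le1/(4C_1)\}$. By Markov's inequality, its complement has probability at most $C\varepsilon^2\Lambda\le C\varepsilon$.

On this event, Young's inequality in (21) gives $Y\le C(R^*+S^{5/3}+\varepsilon^2)$. Substituting this into (21), we obtain
$$R(\hat\phi)\le R^*+C\big[(S+t_0)(R^*)^{2/5}+S^{5/3}+\varepsilon^2\big].$$
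By (17), the first term in brackets has expectation at most $C\varepsilon\sqrt\Lambda\,e^{-(\Lambda-1)/5}\le C\varepsilon$. The second has expectation at most $C(\varepsilon^{9/5})^{5/6}\le C\varepsilon$. Since $R(\hat\phi)\le2$ always, Case 1 is proved.

**Case 2: $\Lambda>1/\varepsilon$.** We show that $\mathbb E\,\mathbf P(\hat\phi)\le C\varepsilon$. The same bound for $\mathbb E\,\mathbf Q(1-\hat\phi)$ follows by reversing signs in the argument.

Let $h(v)=(\ell_\lambda(v)-2\lambda v)_+$. This function is nondecreasing and vanishes for $v\le0$. For $0\le v<1$,
$$h(v)\le2\operatorname{artanh}v-2v\le\frac{2v^3}{3(1-v^2)}.$$
Consequently, on $[-1,1]$,
$$(1-v)h(v)\le v^2/3,\qquad(1-v)h(v)^2\le Cv^2,\qquad\ell_\lambda(v)\le2v+h(v)+2\eta.$$

For one agent, let $U_0$ be the union of all upper half-lines with $P(U)>2\hat P(U)$. By (13), for $p\ge1/M$, the probability that $p/2<P(U_0)\le p$ is at most $C(Mp)^{-2}$. A dyadic sum gives $\mathbb EP(U_0)\le C/M$.

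Every upper half-line satisfies $P(U\setminus U_0)\le2\hat P(U)$. Integrating over level sets and using Lemma 6, we get
$$P\big(h(\hat\rho)1_{U_0^c}\big)\le2\hat\nu\big((1-\hat\rho)h(\hat\rho)\big)\le\tfrac23\hat I,\qquad P\big(h(\hat\rho)^21_{U_0^c}\big)\le C\hat I.$$
For a fresh $y\sim P$, define
$$X=2\hat\rho(y)-2\hat m+h(\hat\rho(y))\,1\{y\notin U_0\}.$$
We have $P(\hat\rho)=m-D(\hat\rho)$. Lemma 6 also gives $\hat I\ge2\hat D(\rho)-\hat\nu(\rho^2)$, so $\mathbb E\hat I\ge I$. By (11),
$$\mathbb EX\le-\tfrac43I+C\beta,\qquad\mathbb EX^2\le C\,\mathbb E(J+\hat I)\le Cu.$$

The variables $X_i$ of different agents are independent. Their sum has variance at most $C\Lambda$. Its mean is at most $-\frac43(\Lambda-1)+C\varepsilon\sqrt\Lambda\le-\Lambda$, because $\varepsilon$ is small and $\Lambda>1/\varepsilon$. Except with probability $Cn/M$, the sum defining $\hat\phi$ is at most $\sum_iX_i+3n\eta\le\sum_iX_i+1$. Chebyshev's inequality now gives
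$$\mathbb E\,\mathbf P(\hat\phi)\le C/\Lambda+C\varepsilon^2\le C\varepsilon.\qquad∎$$

### The proof of Theorem 3(ii)

Rescale so that $a=1/2$, and fix $\gamma\in(0,1]$. For $\omega\in\{0,1\}^n$, let $F_i$ be supported on $\{0,\dots,n+1\}$, with masses proportional to
$$e^{-\gamma},\ 1,\ \dots,\ 1,\ e^{-2\gamma\omega_i}.$$
Shift the coordinates of tests by $1/2$, so that $P_i,Q_i$ are the laws of $\xi_i,\xi_i+1$. At the points $0,\dots,n+2$, the ratio $Q_i/P_i$ equals
$$0,\ e^{-\gamma},\ 1,\ \dots,\ 1,\ e^{2\gamma\omega_i},\ \infty.$$
This sequence is nondecreasing, so $\rho_i=r_i$. Every test, monotone or not, therefore satisfies
$$R(\phi)-R^*=\sum_y|\mathbf P(y)-\mathbf Q(y)|\,|\phi(y)-\phi^*(y)|.\tag{22}$$

Let $E_i$ be the set of $y$ with $y_i=n+1$, exactly one other coordinate equal to $1$, and all remaining coordinates in $\{2,\dots,n\}$. These sets are disjoint, and each has $(n-1)^{n-1}$ elements. On $E_i$, the likelihood ratio is $e^{(2\omega_i-1)\gamma}$. Hence
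$$\phi^*(y)=\omega_i,\qquad|\mathbf P(y)-\mathbf Q(y)|\ge c\gamma(n+2)^{-n}.$$

Flipping $\omega_i$ changes an atom of mass of order $1/n$ by at most $C\gamma/n$, and preserves the conditional law on the other points. The squared Hellinger distance between the two laws is thus at most $C\gamma^2/n$. Choose $\gamma=c(1\wedge\sqrt{n/M})$ with $c$ small. Then flipping $\omega_i$ changes the joint law of all records by at most $1/2$ in total variation.

For any learning procedure, such a flip changes each value $\phi_k(y)$ in Lemma 5 by at most $1/2$. The average of $|\phi_k(y)-\omega_i|$ over uniform $\omega$ is therefore at least $1/4$. By (22), the average of $R(\phi_k)-R^*$ is at least
$$c\gamma\,n(n-1)^{n-1}(n+2)^{-n}\ge c\gamma e^{-3}/2.$$
Average Lemma 5 over $\omega$ and let $N\to\infty$. For some $\omega$, we obtain $\mathcal R(T)-R^*\ge c\gamma$. ∎

## IV. Examples

**Gaussian errors.** For centered Gaussian errors with variances $\sigma_i^2$, Remark 1 gives $\psi_i(y)=2ay/\sigma_i^2$ and $z_i=\mu_i\sigma_i^2/(2a)$. These are the optimal profiles of [6]. For every tolerance, they minimize the risk among all mechanisms.

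**Logistic errors.** For the standard logistic law, Remark 1 gives the exactly optimal rule
$$z_i=\mu_i\,\frac{\cosh(x_i-s_i)+\cosh a}{2\sinh a}.$$
An agent should become more susceptible the further she has moved.

**Uniform errors.** For errors uniform on $[-1,1]$ and $a<1$, the fit is zero on $(-1+a,1-a)$ and equals $\pm1$ outside. Formula (3) gives $R^*=(1-a)^n$. Here an agent should yield freely until she has moved about $1-a$, and then resist. For $n=100$ and $a=0.05$, we have $R^*<0.006$. The variance-optimal constant susceptibilities produce the plain average, whose risk is about $0.39$ by the normal approximation.

**Cauchy errors.** For standard Cauchy errors and $a=1$, the function $r_i(y)=2y/(2+y^2)$ is not monotone, so the isotonic step matters. With constant susceptibilities, the consensus error is again a standard Cauchy variable, up to a shift. The risk is then at least $1/2$ for every $n$. The majority test and the Chernoff bound give $R^*\le2(3/4)^{n/2}$.

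## V. Conclusions

For independent errors, we have determined the exact limit of order-preserving collective wisdom and shown that the Abelson model (1) approaches it on every strongly connected network. Agents who know their centralities and their own past errors can learn it without communicating. Their excess risk is $O(\sqrt{n/M})$, and a central planner cannot improve this worst-case rate.

The optimal responses generally depend on the tolerance, and we have not claimed finite-crowd optimality for squared error. Near-optimal responses may require very large or very small susceptibilities, and our results do not bound the time to consensus. It would be useful to determine the optimum when susceptibilities are confined to a fixed range. Dependent errors are another open case, since the best nondecreasing test need no longer be additive over agents.

## Appendix

### A. Proof of Proposition 1

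The argument follows [11]. The vector field in (1) is $C^1$. Since $z_i>0$, the largest opinion is nonincreasing and the smallest is nondecreasing. The solution is therefore bounded and global.

The definition of $\mu$ gives $\sum_{i,j}\mu_iW_{ij}(v_j-v_i)=0$ for every vector $v$. Taking $v=x$ shows that $\sum_i\psi_i(s_i-x_i)$ is conserved, and its initial value is zero. Taking $v_i=x_i^2$ gives
$$\frac d{dt}\sum_i\int_0^{x_i}y\,\psi_i'(s_i-y)\,dy=-\frac12\sum_{i,j}\mu_iW_{ij}(x_i-x_j)^2.$$
By LaSalle's principle and strong connectivity, every limit point is a consensus. The conservation law forces its value to solve (2). The left side of (2) is strictly decreasing in $T$ and increasing in each $s_i$. Hence the root is unique and nondecreasing in $s$. ∎

### B. Proof of Proposition 4

Independently for each agent, draw $N_0$ points uniformly from $[0,L]$, and let $F_i$ be uniform on them. Almost surely, all $N_0^2$ differences between a point of $F_1$ and a point of $F_2$ are distinct. A mechanism that knows the laws recovers $\xi_1$ from $s_1-s_2$, and so has risk zero.

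Now average over the random laws. Except with probability $p\le n(M+1)(2M+1)/N_0$, no agent draws the same index twice among her $2M+1$ errors. Given distinct indices, all past and present errors are independent and uniform on $[0,L]$. In that case, shifting every present error by $2a$ changes the joint law by at most $2an/L$ in total variation.

For any learning procedure, each test in Lemma 5 thus has average error at least $1-2an/L-2p$. By Lemma 5, the average risk has the same lower bound. Taking $L$ and $N_0$ large completes the proof. ∎
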